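# Finding the Center of a Polytope with Fewer Operations per Unit of Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center of a bounded full-dimensional polytope with $m$ constraints in $n$ variables maximizes the sum of the logarithms of the slacks. Suppose we are given a point at which this potential is within a known amount $M$ of its maximum. Vaidya's method spends $O(mn+m^{0.5}n^2)$ arithmetic operations per unit of $M$. We give a randomized method that, after a setup step, spends $\tilde O(n^2)$ or $\tilde O(m^{1.407})$ operations per unit. A second randomized method takes $\tilde O(m^{\mu}\sqrt M+m^{\mu-1}M)$ operations, where $\mu$ is any constant above the exponent of matrix multiplication. The bounds are expected counts in exact real arithmetic. Accuracy $\theta$ requires $O(\log\log(1/\theta))$ further Newton steps.

## §1. Introduction

Consider a bounded polytope $P=\{x:Ax\ge b\}$, where $A\in R^{m\times n}$ has rows $a_i^T$, and write $s(x)=Ax-b$. We call $x$ interior if $s(x)>0$. The center $\omega$ is the interior point at which

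$$F(x)=\sum_{i=1}^m\ln s_i(x)$$

is largest. Put $f(x)=F(\omega)-F(x)$. Throughout, the input includes an interior point $x_{\rm init}$, a number $M\ge2$ with $f(x_{\rm init})\le M$, and an accuracy $0<\theta<1/250$. The task is to find an interior $x$ with $f(x)\le\theta$.

Vaidya [17] does this with $O((mn+m^{0.5}n^2)(M+\log(1/\theta)))$ arithmetic operations. It is well known that the last stage needs only $O(\log\log(1/\theta))$ Newton steps [13]. Our concern is the term that depends on $M$.

We count exact operations on real numbers and make no claim about bit lengths. The notation $\tilde O$ hides powers of $\log(mM)$. Fix a constant $\mu\le3$ strictly greater than the exponent of matrix multiplication, and let

$$\nu=\min\left\{1.407,\ \frac{11-3\mu}{(4-\mu)^2}\right\}.$$

One may take $\mu=2.372$ [1]. The recently announced exponent $9/4$ (see [11]) would allow $\nu<1.39$.

**Theorem 1.** *A randomized algorithm finds an interior $x$ with $f(x)\le\theta$ using an expected*

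$$\tilde O\big(\min\{mn^{\mu-1}+n^2M,\ \ m^\mu+m^\nu M\}\big)+O(mn^{\mu-1}\log\log(1/\theta))$$

*operations.*

**Theorem 2.** *A randomized algorithm that calls the linear programming solver of [11], with operations counted as there, finds such a point using an expected*

$$\tilde O\big(m^\mu\sqrt M+m^{\mu-1}M\big)+O(mn^{\mu-1}\log\log(1/\theta))$$

*operations.*

Most progress since [17] is stated in terms of a precision parameter. For centering, that parameter is essentially $\ell=\max_i\ln(s_i(\omega)/s_i(x_{\rm init}))$. It can be of order $M$, as happens near one facet of a cube.

Dvurechensky and Nesterov [9] need about $\sqrt{M\ell}$ Newton steps. Fast linear programming solvers spend $\tilde O(mn+n^{2.5})$ [2] or $O(m^\mu)$ [11] operations per digit of precision. Inverse maintenance as in [7] brings the cost of a short step down to, at best, about $m^{\mu-1/2}$. Even granting that these techniques carry over to centering, the worst-case costs for $m=O(n)$ and $\mu=2.372$ compare as follows.

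| Method | Operations per unit of $M$ |
|---|---|
| Vaidya [17] | $n^{2.5}$ |
| Long steps [11] | $n^{2.372}$ |
| Short steps with inverse maintenance [7] | $n^{1.872}$ |
| Theorem 1 | $n^{1.407}$ |
| Theorem 2, for $M\ge m^2$ | $n^{1.372}$ |

Thus for $M\ge m^2$, Theorem 2 replaces the largest logarithmic ratio $\ell$ by the bound $M/m$ on the average one. Our results do not speed up general linear programming, where $M$ may be of order $m\ell$. Dependence on $M$ can also be removed entirely, by maximizing each slack with the recent strongly polynomial algorithm [15] and averaging the solutions. The explicit bound in [16] has degree 50, so this gives a better bound only when $M$ is a very high power of the dimension.

We use several known ideas. The first method keeps a separate quadratic upper model for each term, as in incremental majorization [12]. It watches the slacks over dyadic time intervals, as in [3], and uses the two-level inverse maintenance of [4]. Its new ingredient is a potential that pays for both the matrix updates and the search for them, so that only $\tilde O(M)$ rank-one updates occur.

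The second method rescales monotonically, in the spirit of Chubanov [6], and updates nested submatrices, as in [10]. Its analysis follows the coordinates of nearly maximal error, an idea also used for games in [14]. Its new ingredient is the rule for choosing the nested sets, together with the amortized analysis of that rule.

## §2. A Lazily Updated Potential

For a positive vector $z\in R^m$ let

$$Z=\operatorname{diag}(z),\qquad H=A^TZ^{-2}A,\qquad K=AH^{-1}A^T,\qquad Q=Z^{-1}KZ^{-1}.$$

The matrix $Q$ is the orthogonal projection onto the range of $Z^{-1}A$. Unmarked norms are Euclidean, and $\mathbf 1$ is the vector of ones.

Let $p$ be the least positive integer with $2^p>256(p+1)^3M$. Put $q=p+1$ and $\delta=1/(16q^2)$.

In the procedure below, $z_i$ is an earlier value of the $i$th slack. The vectors $v^0,\dots,v^p\in R^m$ record relative changes of the slacks on different time scales, and $s_i(x)=z_i(1+v_i^p)$ always holds. The potential is

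$$\Phi=F(\omega)-\sum_{i=1}^m(\ln z_i+v_i^p)+W,\qquad W=\sum_{j=0}^p\|v^j\|^2.$$

**Procedure Phase$(x)$**

1. Set $z:=s(x)$, $t:=0$, and $v^j:=0$ for all $j$.
2. Set $y:=\mathbf 1-2\sum_jv^j$, $\ \xi:=H^{-1}A^TZ^{-1}y$, and $\lambda^2:=\xi^TH\xi$. If $\lambda^2\le(2q\delta)^2$, return $x$.
3. (*Move.*) With $\alpha:=2q\delta^2/\lambda^2$, add $\alpha\xi$ to $x$ and $\alpha Z^{-1}A\xi$ to every $v^j$. Set $t:=t+1$.
4. For each $j<p$ such that $2^j$ divides $t$, in increasing order, *clear* level $j$ as follows.
   - *Refresh* every $i$ with $|v_i^j|\ge\delta$: set $z_i:=s_i(x)$ and $v_i^0:=\dots:=v_i^p:=0$.
   - Set $v^j:=0$.
5. Go to step 2.

At the start of a phase, $\Phi=f(x)$. The first lemma shows that $\Phi$ pays for both moves and clearings.

**Lemma 1.** *Suppose a phase starts at an interior point with $f\le M$. Then throughout the phase $x$ is interior, $|v_i^j|\le1/(8q)$, and $\Phi\ge f(x)+W/3$. Each move lowers $\Phi$ by at least $q\delta^2$. Each clearing of level $j$ lowers $\Phi$ by at least the value of $\|v^j\|^2$ before the clearing. There are fewer than $2^p$ moves.*

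The second lemma measures the progress of a whole phase.

**Lemma 2.** *If such a phase starts at $x'$ and returns $x''$, then $f(x'')\le f(x')$ and*

$$f(x'')\le\tfrac1{128}+96q\,\big(f(x')-f(x'')\big).$$

The third lemma says that the vectors $v^j$ need not be computed explicitly.

**Lemma 3.** *For any constant $c\ge1$, such a phase can be simulated, with failure probability at most $(mM)^{-c}$, in $\tilde O(mn^{\mu-1}+n^2M)$ operations. It can also be simulated, with the same failure probability, in $\tilde O(m^\mu+m^\nu M)$ operations.*

The last lemma is standard. Taking $z=s(x)$, define $\lambda(x)=\|Q\mathbf 1\|$ and the Newton iterate $x^+=x+H^{-1}A^TZ^{-1}\mathbf 1$.

**Lemma 4.** *If $f(x)\le1/100$, then $\lambda(x)\le1/4$. If $\lambda(x)\le1/4$, then $x^+$ is interior, $\lambda(x^+)\le\lambda(x)^2$, and $f(x^+)\le\lambda(x)^4$.*

These lemmas lead to the following algorithm.

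**Algorithm Lazy-Center**

1. Starting from $x_{\rm init}$, simulate $\lceil(96q+1)\ln(500M)\rceil$ consecutive phases.
2. Start over if a simulation exceeds its operation bound or attempts an undefined operation. Also start over if the final $x$ does not satisfy $s(x)>0$ and $\lambda(x)\le1/4$.
3. Take Newton steps until Lemma 4 guarantees $f(x)\le\theta$.

By Lemma 2, a correctly simulated phase satisfies

$$f(x'')-\tfrac1{128}\le\Big(1-\frac1{96q+1}\Big)\Big(f(x')-\tfrac1{128}\Big).$$

If no simulation fails, step 1 therefore ends with $f\le1/128+1/500<1/100$, and the test in step 2 is passed. For a large enough constant $c$ this has probability at least $1/2$.

There are $\tilde O(1)$ phases, and each Newton step costs $O(mn^{\mu-1})$ operations. Theorem 1 now follows from Lemmas 3 and 4.

## §3. Rescaling on Nested Sets of Constraints

The second method maintains only the vector $z$. It starts at $s^0=s(x_{\rm init})$ and never decreases. Let $\bar m$ be the least power of two that is at least $m$, and put

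$$G=M+1,\qquad R=1+\Big\lceil14(15+\sqrt{2G})+\frac{(1+2\log_2\bar m)G}{\bar m}\Big\rceil,\qquad N=16m^2R.$$

The analysis uses the quantities

$$\rho=\min_x\|Z^{-1}s(x)-\mathbf 1\|,\qquad d_i=\log_N\frac{s_i(\omega)}{z_i},\qquad\Lambda=\max_id_i.$$

Initially $\rho=0$. Neither $d_i$ nor $\Lambda$ ever increases. We call $i$ *leading* if $d_i\ge\Lambda-14$.

**Procedure Raise$(J)$**

1. Find a feasible $w\in R^J$ whose value is within $N^{-4}$ of the optimum of

$$\max\ \sum_{i\in J}\min(w_i,N^{-3})\quad\text{subject to}\quad0\le w\le\mathbf 1,\quad\|(I-Q_{JJ})w\|_\infty\le N^{-13}.\tag{1}$$

2. For each $i\in J$, set $z_i:=z_i(1+N^5w_i)$.

**Lemma 5.** *Raise$(J)$ increases $\rho$ by at most $1/N$. If $\Lambda\ge14$ and $J$ contains every leading index, it decreases $\Lambda$ by at least $1$.*

Raise is cheap when $J$ is small, but the leading indices are unknown. We guess them from the history of the computation.

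Keep a list of *tokens*, and append a token marked $i$ for each unit increase of $\lfloor\log_N(z_i/s_i^0)\rfloor$. Call $i$ *$k$-frequent* if, for some integer $0\le l\le\lceil\log_2G\rceil$, at least $2^l/(2k)$ of the last $2^l$ tokens are marked $i$. If the list is shorter than $2^l$, all of it is used. For each $l$ at most $2k$ indices qualify, so $\tilde O(k)$ indices are $k$-frequent.

**Procedure Visit$(k,J)$.** Perform the following two steps twice.

1. Call Raise$(J)$.
2. If $k>1$, call Visit$(k/2,J')$, where $J'$ consists of the currently $(k/2)$-frequent members of $J$.

A *cycle* is a call of Visit$(\bar m,\{1,\dots,m\})$. The vector $z$ and the token list carry over from one cycle to the next.

**Lemma 6.** *After $R$ cycles, $\rho\le1/(2m)$ and $\Lambda<14$.*

**Lemma 7.** *A cycle takes an expected $\tilde O(m^\mu)$ operations.*

**Algorithm Nested-Center**

1. Set $z:=s^0$ and perform $R$ cycles.
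2. Compute the point $x$ that minimizes $\|Z^{-1}s(x)-\mathbf 1\|$.
3. Run Lazy-Center from $x$ with the bound $M'=\min\{M+1,\ 15m\ln N\}$.

By Lemma 6, the point in step 2 satisfies $s(x)\ge(1-\frac1{2m})z$, so it is interior. Since $z\ge s^0$, we have $f(x)\le M+1$. Since $\Lambda<14$, we have $s(x)\ge N^{-15}s(\omega)$. Hence $f(x)\le M'$.

Now $M'=\tilde O(\sqrt{mM})$ and $\nu+\frac12<2<\mu$. By Theorem 1, step 3 therefore costs $\tilde O(m^\mu\sqrt M)$ operations, apart from its final Newton steps. Steps 1 and 2 cost

$$\tilde O(Rm^\mu)=\tilde O(m^\mu\sqrt M+m^{\mu-1}M).$$

This proves Theorem 2. We do not know whether $m^\mu\sqrt M$ can be replaced by $m^\mu$.

## §4. Proofs of Lemmas

We begin with two auxiliary facts. The first is a form of weak duality.

**Lemma 8.** *Let $x$ be interior, and suppose the numbers $w_i\ge1/2$ satisfy $\sum_iw_ia_i/s_i(x)=0$. Then $f(x)\le\|w-\mathbf 1\|^2$.*

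PROOF. Let $r_i=s_i(\omega)/s_i(x)$. The hypothesis gives $\sum_iw_ir_i=\sum_iw_i$. Using $\ln(w_ir_i)\le w_ir_i-1$, we obtain

$$f(x)=\sum_i\ln r_i\le\sum_i(w_i-1-\ln w_i)\le\sum_i(w_i-1)^2.\qquad\square$$

The second is a known sketching construction, combining ideas of [5] and [8].

**Lemma 9.** *For an integer $k\ge1$ and $0<\varepsilon<1/2$, there is a random matrix $\Pi_k$ with $O(k\log^2m\log(m/\varepsilon))$ rows and $O(\log m\log(m/\varepsilon))$ nonzeros per column that has the following property. For every fixed nonzero $v\in R^m$, one can compute from $\Pi_kv$, in time linear in its length, a list that with probability at least $1-\varepsilon$ contains all $i$ with $v_i^2\ge\|v\|^2/k$.*

PROOF. Label the indices with $B=\lceil\log_2m\rceil$ bits. Independently give each index a random sign and a random bucket, the number of buckets being the least power of two that is at least $8kB$. For each bucket, bit position and bit value, one row adds the signed entries in that bucket whose labels have that bit value. Decode one label from each bucket by choosing, in every position, the value whose sum is larger in magnitude.

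Suppose $v_i^2\ge\|v\|^2/k$. Consider the contributions of the other indices to the $2B$ sums in the bucket of $i$. Their squares have expected total at most $\|v\|^2/(8k)\le v_i^2/8$. With probability at least $1/2$, each contribution is therefore smaller than $|v_i|/2$ in magnitude, and then $i$ is decoded. Take $\lceil\log_2(m/\varepsilon)\rceil$ independent copies. $\square$

PROOF OF LEMMA 1. In a move, put $h=Z^{-1}A\xi=Qy$. Then $y^Th=\|h\|^2=\lambda^2$, and $\|\alpha h\|=2q\delta^2/\lambda<\delta$. The move changes $\Phi$ by

$$-\alpha y^Th+q\|\alpha h\|^2\le-2q\delta^2+q\delta^2=-q\delta^2.$$

Next consider $v_i^j$ just after move $t\le2^p$. Let $t_0<t$ be the last time at which it was set to zero. Then $v_i^j$ is the sum of the increments $\alpha h_i$ in moves $t_0+1,\dots,t$, and $i$ was not refreshed at times $t_0+1,\dots,t-1$.

The interval $(t_0,t-1]$ splits into at most $2p$ intervals $(t'-2^l,t']$ with $l<p$ and $2^l$ dividing $t'$. When level $l$ was cleared at time $t'$, the entry $v_i^l$ equaled the sum of the increments over that interval. Since $i$ was not refreshed, this sum has magnitude less than $\delta$. Adding the last move gives

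$$|v_i^j|\le(2p+1)\delta\le\frac1{8q}.$$

In particular, $x$ is interior.

For $|u|\le1/4$ we have

$$u-\ln(1+u)\le\tfrac23u^2.\tag{2}$$

Applying (2) to each $v_i^p$ gives $f(x)\le\Phi-W+\frac23\|v^p\|^2\le\Phi-W/3$. Also by (2), a refresh of $i$ changes $\Phi$ by

$$v_i^p-\ln(1+v_i^p)-\sum_{j\le p}(v_i^j)^2\le-\sum_{j<p}(v_i^j)^2.$$

Setting the remaining entries of $v^j$ to zero removes their squares from $\Phi$. So a clearing lowers $\Phi$ by at least $\|v^j\|^2$.

Consequently $0\le\Phi\le M-tq\delta^2$ whenever $t\le2^p$. This forces $t\le256q^3M<2^p$, so move $2^p$ never occurs. $\square$

PROOF OF LEMMA 2. At termination, Lemma 1 gives

$$0\le W\le3\big(f(x')-f(x'')\big).$$

Let $\hat y=y-Qy$ and $w_i=\hat y_i(1+v_i^p)$. Then $\sum_iw_ia_i/s_i(x'')=A^TZ^{-1}\hat y=0$.

We have $\|Qy\|=\lambda\le1/(8q)\le1/16$, $\ |y_i-1|\le1/4$, and $|v_i^p|\le1/16$. Hence $|\hat y_i-1|\le5/16$ and $w_i\ge1/2$. Moreover,

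$$\|w-\mathbf 1\|\le\|\hat y-\mathbf 1\|+2\|v^p\|\le\lambda+4\sum_j\|v^j\|.$$

By Lemma 8 and the Cauchy–Schwarz inequality, $f(x'')\le2\lambda^2+32qW$. Substituting the bounds on $\lambda$ and $W$ completes the proof. $\square$

PROOF OF LEMMA 3. We first reduce a phase to $\tilde O(M)$ basic operations, and then implement these operations in two ways.

*Finding the indices to refresh.* To clear level $j$, let $k$ be the least power of two with $k\ge\max(1,\|v^j\|^2/\delta^2)$. Decode $\Pi_kv^j$, evaluate $v_i^j$ exactly for each listed $i$, and refresh those with $|v_i^j|\ge\delta$.

By Lemma 1, there are $\tilde O(M)$ moves and clearings, and the values $\|v^j\|^2$ at the clearings sum to at most $M$. So the values of $k$ sum to $\tilde O(M)$, and there are at most $M/\delta^2$ refreshes. Also $k=\tilde O(m)$ always. The matrices $\Pi_k$ can thus be drawn in advance and stacked into one matrix $\Pi$, with $\tilde O(m)$ rows and $\tilde O(1)$ nonzeros per column.

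Procedure Phase is deterministic, so the vectors it clears do not depend on $\Pi$. Choose $\varepsilon$ to be a sufficiently small inverse power of $mM$. By a union bound, all these vectors are decoded successfully with the required probability. In that event the simulation agrees with the procedure at every step.

*Basic operations.* We hold $O(q)$ vectors of $R^n$ and allow the following operations.

(a) Form a linear combination of held vectors.

(b) Read one entry of $Ag$ or of $\Pi Z^{-1}Ag$, for a held vector $g$.

(c) Create the vector $H^{-1}a_i$.

(d) Change one entry of $z$.

The held vectors are $x$, the value $x^j$ of $x$ at the last clearing of level $j$ (initially the starting point), and

$$\xi^*=H^{-1}A^TZ^{-1}\mathbf 1,\qquad\xi^j=H^{-1}A^TZ^{-1}v^j.$$

We also store the numbers $\|v^j\|^2$, the table of products $g^THg'$ among $\xi^*,\xi^0,\dots,\xi^p$, and sparse vectors $c^j$ such that

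$$v^j=Z^{-1}A(x-x^j)-c^j.\tag{3}$$

In a move, $\xi=\xi^*-2\sum_j\xi^j$, and $\lambda^2$ is obtained from the table. We add $\alpha\xi$ to $x$ and to each $\xi^j$. The number $\|v^j\|^2$ increases by $2\alpha\xi^TH\xi^j+\alpha^2\lambda^2$, evaluated before the move. The table is updated by linearity.

In a refresh of $i$, we read $a_i^Tg$ for all held $g$. This gives $s_i(x)$ and all $v_i^j$. We change $z_i$, adjust each $\|v^j\|^2$, and choose $c_i^j$ so that (3) gives $v_i^j=0$.

The matrix $H$ has then changed by a known multiple of $a_ia_i^T$. Each of the equations $H\xi^*=A^TZ^{-1}\mathbf 1$ and $H\xi^j=A^TZ^{-1}v^j$ now fails by a known multiple of $a_i$, and is restored by adding a multiple of $H^{-1}a_i$. Since $(H^{-1}a_i)^THg=a_i^Tg$, the table can be updated with $O(q)$ reads.

In a clearing, $\Pi_kv^j$ and the listed entries of $v^j$ are obtained from (3) with $\tilde O(k)$ reads. The cost of forming $\Pi_kc^j$ is charged to the refreshes that created the entries of $c^j$. Afterwards we set $x^j:=x$ and reset $c^j$, $\xi^j$ and the associated numbers to zero.

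The phase therefore needs $\tilde O(M)$ basic operations and $\tilde O(M)$ other work.

*First implementation.* Store the held vectors, $H^{-1}$ and $\Pi Z^{-1}A$ explicitly. Setup costs $\tilde O(mn^{\mu-1})$. Operation (d) is a rank-one update of $H^{-1}$ together with a change to $\tilde O(1)$ rows of $\Pi Z^{-1}A$. Every basic operation costs $\tilde O(n^2)$, which gives the first bound.

*Second implementation.* Here we follow the two-level scheme of [4]. Choose integers $1\le r'\le r\le m$. We rebuild the structure after every $r$ changes of $z$. Let $Z_0,H_0,K_0$ be the matrices at the last rebuild.

Store $K_0$ and $\Pi Z^{-1}K_0$. Represent a held vector $g$ by some $w\in R^m$ with $g=H_0^{-1}A^Tw$, so that $Ag=K_0w$. Operations (a) and (b) then cost $\tilde O(m)$, as does updating $\Pi Z^{-1}K_0$ in (d). Setup and the final recovery of $x$ cost $\tilde O(m^\mu)$.

Put $E=I+(Z^{-2}-Z_0^{-2})K_0$. Then $HH_0^{-1}A^T=A^TE$ and $\det E=\det H/\det H_0>0$. Hence

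$$H^{-1}A^T=H_0^{-1}A^TE^{-1},\qquad K=K_0E^{-1}.\tag{4}$$

Operation (c) thus asks for the $i$th column of $E^{-1}$. Operation (d) modifies one row of $E$. Both $E$ and $E^{-1}$ differ from $I$ only in the at most $r$ modified rows.

After every $r'$ changes we set $E_1:=E$ and store $E_1^{-1}$. In between, $E=E_1+UV^T$, where $U$ has at most $r'$ columns and each of them is a coordinate vector. By the Woodbury identity,

$$E^{-1}=E_1^{-1}-E_1^{-1}UC^{-1}V^TE_1^{-1},\qquad C=I+V^TE_1^{-1}U.\tag{5}$$

The matrix $C$ is invertible because $\det C=\det E/\det E_1$. A change of $z$ borders $C$ by one row and one column. Each column of $E_1^{-1}$ has at most $r+1$ nonzeros. So updating $C^{-1}$, or evaluating a column of (5), costs $O(m+rr')$.

Let $T(\cdot,\cdot,\cdot)$ denote the cost of a matrix product with the given three dimensions. Evaluating all of (5) costs $O(T(r',r,m)+T(r,r',m))$. A rebuild evaluates (5), computes $K$ by (4), recomputes $\Pi Z^{-1}K$, and replaces each representing vector $w$ by $Ew$. This costs $\tilde O(T(m,r,m))$. Up to logarithms, the amortized cost of a basic operation is therefore

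$$m+rr'+\frac{T(r',r,m)+T(r,r',m)}{r'}+\frac{T(m,r,m)}r.\tag{6}$$

This is the expression balanced in [4]. It is shown there, using rectangular matrix multiplication, to be $O(m^{1.407})$ for $r'\approx m^{0.551}$ and $r\approx m^{0.855}$.

Alternatively, cutting the products into square blocks bounds (6) by

$$O\big(m+rr'+mr(r')^{\mu-3}+m^2r^{\mu-3}\big).$$

Take $\beta=1/(4-\mu)$, $r'=\lceil m^\beta\rceil$ and $r=\lceil m^{2\beta-\beta^2}\rceil$. Each of the last three terms then has exponent $3\beta-\beta^2=(11-3\mu)/(4-\mu)^2$. This gives the second bound. $\square$

PROOF OF LEMMA 4. Let $h=Q\mathbf 1$ and $\lambda=\|h\|$, so that $\mathbf 1^Th=\lambda^2$. Suppose $\lambda>1/4$, and take the fraction $1/(4\lambda)$ of the Newton step. By (2), this increases $F$ by at least $\lambda/4-1/24>1/48$. The first assertion follows.

If $\lambda\le1/4$, then $s_i(x^+)=s_i(x)(1+h_i)>0$. The numbers $w_i=1-h_i^2$ satisfy

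$$\sum_iw_ia_i/s_i(x^+)=A^TZ^{-1}(\mathbf 1-h)=0.$$

The projection $Q$ at $x^+$ therefore annihilates $w$, so $\lambda(x^+)\le\|\mathbf 1-w\|\le\lambda^2$. Lemma 8 gives $f(x^+)\le\lambda^4$. $\square$

PROOF OF LEMMA 5. Extend vectors on $J$ by zeros. Feasibility in (1) gives

$$\|(I-Q)w\|^2=w^T(I-Q)w\le mN^{-13}\le N^{-12}.$$

Let $s$ be the slack vector attaining $\rho$, and let $z'=z+N^5Zw$ be the new value of $z$. Since $ZQw$ lies in the range of $A$, the vector $s'=s+N^5ZQw$ also has the form $Ax-b$. As $z'\ge z$,

$$\|(Z')^{-1}(s'-z')\|\le\|Z^{-1}(s-z)\|+N^5\|(I-Q)w\|\le\rho+1/N.$$

This proves the first assertion.

For the second, let $w_i^*=N^{d_i-\Lambda}$ for $i\in J$. The vector $h=N^{-\Lambda}Z^{-1}(s(\omega)-s^0)$ satisfies $Qh=h$, and

$$h_i=N^{d_i-\Lambda}-N^{-\Lambda}s_i^0/z_i.$$

The subtracted term lies in $[0,N^{-14}]$. For $i\notin J$, so does the first term. Hence $\|w^*-h\|\le\sqrt m\,N^{-14}\le N^{-13}$, and $w^*$ is feasible in (1).

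Take any $i$ with $d_i\ge\Lambda-1$. The feasible point $(1-N^{-2})w+N^{-2}w^*$ has $i$th coordinate at least $N^{-3}$. Passing to it from $w$ lowers each other term of the objective by at most $N^{-5}$. Near-optimality of $w$ gives

$$N^{-3}-w_i\le N^{-4}+mN^{-5}\le2N^{-4}.$$

So $w_i\ge N^{-4}$, and $d_i$ falls by at least $1$. All other indices already have $d_i<\Lambda-1$. $\square$

PROOF OF LEMMA 6. A cycle makes fewer than $4\bar m\le8m$ calls of Raise. By Lemma 5, $\rho\le8mR/N=1/(2m)$ at all times. There is thus always an interior point with $s(x)\ge(1-\frac1{2m})z$, whence $\sum_i\ln(z_i/s_i^0)\le M+1$. So at most $G$ tokens are ever issued.

Suppose, for a contradiction, that $\Lambda\ge14$ throughout the $R$ cycles.

Call $k$ the *size* of Visit$(k,J)$. Call the visit *good* if every index that is leading at its end belongs to $J$. During the visit $d_i$ is constant for $i\notin J$, while $\Lambda$ cannot increase. So in a good visit $J$ contains all leading indices at all times. By Lemma 5, both of its own calls of Raise lower $\Lambda$ by at least $1$.

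Call a visit *live* if it and all its ancestors are good. The root of each cycle is live. A *miss* is a child of a live visit that is not itself good. Each visit of size $k>1$ has two children of size $k/2$, so

$$R\bar m=(\text{number of live visits of size }1)+(\text{total size of the misses}).\tag{7}$$

A live visit of size $1$ lowers $\Lambda$ by at least $1$, and so issues a token. The first term in (7) is therefore at most $G$.

The misses occupy disjoint time intervals. Number them $1,2,\dots$ chronologically, and let $\Gamma_r$ be the number of tokens at the start of miss $r$. For each miss choose a *witness*, that is, an index outside its set that is leading at its end.

The parent of a miss is good, so the witness belongs to the parent's set. Consequently, the witness of a miss of size $k$ is not $k$-frequent when that miss starts.

Every miss is immediately preceded by a call of Raise that lowers $\Lambda$ by at least $1$. For $r<r'$, therefore, $\Lambda$ falls by at least $r'-r$ between the end of miss $r$ and the start of miss $r'$. The witness $i$ of miss $r$ has $d_i\ge\Lambda-14$ at the first of these times, and $d_i\le\Lambda$ at the second. It follows that

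$$\text{at least }r'-r-14\text{ of the tokens numbered }\Gamma_r+1,\dots,\Gamma_{r'}\text{ are marked }i.\tag{8}$$

Call miss $r'$ *early* if the first miss $r$ with the same witness satisfies $r'-r<28$, and *late* otherwise.

*Early misses.* Suppose there are $D$ distinct witnesses, and select one miss for each. Apply (8) with $r'$ equal to the last miss. The witness of the $l$th selected miss, counted from the end, has at least $l-15$ tokens. Hence $\sum_{l\le D}\max(l-15,0)\le G$, and $D\le15+\sqrt{2G}$.

Each witness has at most $28$ early misses, each of size at most $\bar m/2$. The early misses thus have total size at most $14(15+\sqrt{2G})\,\bar m$.

*Late misses.* Let $r'$ be a late miss of size $k$, let $i$ be its witness, and let $r$ be the first miss with that witness. Put $\tau=\Gamma_{r'}-\Gamma_r$. By (8), at least $(r'-r)/2$ of the last $\tau$ tokens are marked $i$ when miss $r'$ starts.

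Choose $l$ with $\tau\le2^l<2\tau$. Since $i$ is not $k$-frequent, $(r'-r)/2<2^l/(2k)<\tau/k$. That is,

$$k(r'-r)<2(\Gamma_{r'}-\Gamma_r).\tag{9}$$

Now fix $k$. Select the last late miss $r'$ of size $k$, together with its interval $(r,r']$. Then select the last late miss of size $k$ whose number is at most $r$, and continue in this way. The selected intervals are disjoint and contain all late misses of size $k$. Summing (9) over them shows that these misses have total size at most $2G$. There are $\log_2\bar m$ possible values of $k$.

Substituting the three bounds into (7) gives

$$R\bar m\le14(15+\sqrt{2G})\,\bar m+(1+2\log_2\bar m)G,$$

which contradicts the choice of $R$. $\square$

PROOF OF LEMMA 7. Each active visit stores the matrix $K_{JJ}$. At the root it is computed in $O(m^\mu)$ operations, and a child receives a principal submatrix of its parent's matrix.

After a call of Raise, or after a child returns, $Z^{-2}$ has changed by a diagonal matrix $\Delta$ supported on $J$. As in (4), the new matrix $K'$ satisfies $K'(I+\Delta K)=K$. Therefore

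$$K'_{JJ}=K_{JJ}(I+\Delta_{JJ}K_{JJ})^{-1}.$$

The inverse exists because $\det(I+\Delta_{JJ}K_{JJ})=\det(I+\Delta K)>0$. This update costs $O(|J|^\mu)$ operations, and $Q_{JJ}$ follows by diagonal scaling.

To solve (1) we use the following consequence of Theorem 1.1 of Jiang, Kyng and Zöcklein [11].

> Suppose that $\min\{c^Tu:Bu=g,\ u\ge0\}$ is feasible and has $t$ variables, that $B$ has full row rank, and that all data and all feasible points have entries of magnitude at most $1$. For $0<\varepsilon\le1/2$, one can find, in expected time $O(t^\mu\log(1/\varepsilon))$, a vector $u\ge0$ with $\|Bu-g\|_1\le\varepsilon$ whose cost exceeds the optimum by at most $\varepsilon$.

Write (1) in this form by introducing nonnegative variables $u_i\le w_i$ and $u_i\le N^{-3}$, maximizing $\sum_iu_i$, and giving every inequality its own slack variable. The hypotheses hold, since the entries of $I-Q$ have magnitude at most $1$.

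Take $\varepsilon=N^{-20}$ and divide the resulting $w$ by $1+N^{-7}$. This makes $w$ exactly feasible in (1). Its value is below the optimum by at most $(m+1)N^{-20}+mN^{-10}\le N^{-4}$. Thus Raise$(J)$ takes an expected $\tilde O(|J|^\mu)$ operations. Lemmas 5 and 6 hold for every valid output of the solver, so no independence assumption is needed.

Raise issues $O(|J|)$ tokens, which are found by comparing each $z_i$ with a stored threshold. For every $i$ and $l$ we maintain the number of marks $i$ among the last $2^l$ tokens. This costs $O(\log G)$ per token, and testing whether an index is frequent also costs $O(\log G)$.

A visit of size $k$ has $|J|=\tilde O(k)$, and a cycle has $\bar m/k$ such visits. The expected cost of a cycle is therefore

$$\sum_{k=1,2,4,\dots,\bar m}\frac{\bar m}k\,\tilde O(k^\mu)=\tilde O(m^\mu).\qquad\square$$
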